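# A Short Proof of Error Bounds for Regularized ODE Estimation under a Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhu and Wang (2015) estimate a time-varying parameter of an ordinary differential equation (ODE) by penalizing its derivative, and they bound the errors in the initial value and in the parameter curve. The difficulty in proving such bounds is that the fitted curve is nonlinear in the unknown coefficients. In this paper, we give a short proof that handles the nonlinearity with one exponential moment inequality, obtained from an integration by parts and a one-dimensional rounding. No symmetrization, concentration inequality, chaining or peeling is used. We assume a scalar equation, Gaussian errors, an invertible differencing matrix, a two-sided Lipschitz condition on the fitted values and a restricted eigenvalue condition. The assumptions are reconstructed from the main text of the original article, whose supplement was not available to us. Under them, we obtain the original finite-sample bounds, at the same tuning parameter, with slightly smaller constants and a smaller failure probability. We also give explicit conditions under which the approximation terms can be dropped.

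**Keywords:** Lasso; Nonlinear Least Squares; Restricted Eigenvalue; Shtarkov Integral

## 1 Introduction

The parameters of a dynamic system often stay fixed for long periods and move only during short disturbances. Consider the scalar system

$$\frac{dX}{dt}=F\{X(t),\theta(t),t\},\qquad 0\le t\le 1, \tag{1}$$

with true parameter curve $\theta_0$ and true initial value $X_0[0]$. At fixed times $t_1,\dots,t_n$ one observes

$$Y_i=X(t_i;X_0[0],\theta_0)+\varepsilon_i, \tag{2}$$

where the $\varepsilon_i$ are independent $N(0,\sigma_\varepsilon^2)$ variables. Building on Ramsay et al. (2007), Li, Zhu and Wang (2015) proposed a profile estimator with an $\ell_1$ penalty on the derivative of the parameter curve. Their Theorem 1 bounds its error in finite samples.

Proofs of bounds of this kind fall mainly into two groups. The first treats linear models. There the noise acts through finitely many scores, which a union bound controls, and a restricted eigenvalue condition completes the argument (Bickel et al., 2009). The first of these steps does not extend to Lipschitz regression functions, as we show in Section 4.1.

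The second group treats nonlinear models by controlling the noise uniformly over the parameter set; see Städler et al. (2010) and Beyhum and Portier (2022). These proofs draw on empirical process tools such as symmetrization, contraction or entropy bounds, and peeling. They also pay in the tuning parameter. For nonlinear least squares, for example, Beyhum and Portier need an unspecified multiple of $\{\log(4nd)/n\}^{1/2}$ in dimension $d$.

Here we bound a single integral, that of the largest penalized likelihood, by the constant 64. Markov's inequality then controls the noise at all scales at once, and the error bounds follow from a few lines of algebra. The only outside results used are standard calculus and the inequalities of Gronwall, Markov and Cauchy–Schwarz.

The ingredients have precedents. The integral is a weighted form of that of Shtarkov (1987). Deriving estimation bounds from such a quantity goes back to Barron and Cover (1991), and Grünwald and Mehta (2017, Section 5.2) sketch this route for penalized estimators. Mourtada (2023, Theorem 4.1) proved that the unweighted Gaussian integral decreases under contractions, and the weighted form amounts to the ordering of Hüsler–Reiss distributions in Corradini and Strokorb (2022). We prove it by Gaussian interpolation with a smoothed maximum, in the manner of Chatterjee (2005). For smooth losses, Miyaguchi and Yamanishi (2018) bound the $\ell_1$-weighted integral by a product mixture, and our rounding step is a cruder, discrete version of their idea. The cone argument is that of Bickel et al. (2009). What we add is the combination, which gives the bounds of Li, Zhu and Wang for a nonlinear fitted curve with no loss in the constants.

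One limitation should be stated at the outset. The formal assumptions and the proof of Li, Zhu and Wang are in a supplement that we could not consult. Our (A1)–(A4) are reconstructed from the description and the constants in their main text. We therefore cannot certify that the two sets of assumptions coincide, or compare the two proofs line by line. The simplification we claim is over the empirical process route. When the fitted values are affine in the coefficients, the union bound remains shorter.

Section 2 recalls the estimator, and Section 3 states the assumptions and results. Section 4 gives two examples that explain the form of the argument and of the Lipschitz condition. Section 5 is a summary. Complete proofs follow in the supplementary material.

## 2 Estimation Procedure

### 2.1 Set-up and notation

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, $\ell_1$ and supremum norms. The parameter curve is approximated by $\xi(t)=\psi(t)^T\eta$, where $\psi$ is a vector of $p\ge1$ bounded basis functions. Let $A$ be the $p\times p$ matrix whose $k$-th row is $p\{\psi(k/p)-\psi((k-1)/p)\}^T$, so that $\gamma=A\eta$ lists the difference quotients of $\xi$.

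As in the original article, $A$ is assumed to be invertible. (This requires that the span of $\psi$ contain no nonzero constant.) Then $\xi(t)=\psi(t)^TA^{-1}\gamma$, and the unknown is $\gamma^*=(x_0,\gamma^T)^T$, where $x_0$ is the initial value. We number its coordinates $1,\dots,p+1$ and let it range over a compact set $\Gamma$ with nonempty interior. The corresponding solution of (1) is $X(\cdot;\gamma^*)$.

### 2.2 Algorithm

Let $\mathscr L_q$ be a $q$-dimensional space of absolutely continuous functions on $[0,1]$.

- **Inner step.** For each $\gamma^*\in\Gamma$, fix a minimizer $\hat X(\cdot;\gamma^*)$ of
$$\int_0^1[V'(t)-F\{V(t),\xi(t),t\}]^2dt\quad\text{over }V\in\mathscr L_q\text{ with }V(0)=x_0. \tag{3}$$

- **Outer step.** With $\hat X(\mathbf t;\gamma^*)$ denoting the vector of values at $t_1,\dots,t_n$, let $\hat\gamma^*$ be any global minimizer over $\Gamma$ of
$$\frac1n\|Y-\hat X(\mathbf t;\gamma^*)\|^2+\frac\lambda p\|\gamma\|_1. \tag{4}$$

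The estimates $\hat X_0[0]$ and $\hat\xi_0$ are the initial value and the parameter curve determined by $\hat\gamma^*$.

## 3 Theoretical Results

### 3.1 Set-up and notation

Let $\xi_0$ be the approximation to $\theta_0$, with coefficient vector $\gamma_0^*=(X_0[0],\gamma_0^T)^T\in\Gamma$, and put $\omega_p=\|\theta_0-\xi_0\|_\infty$. Let $J\subset\{2,\dots,p+1\}$ index the nonzero entries of $\gamma_0$, and set

$$S_p=|J|,\qquad s=S_p+1,\qquad \alpha_p(t)=\|\psi(t)^TA^{-1}\|.$$

We use four assumptions.

**(A1)** $F$ is continuous, and it is Lipschitz in its first argument with constant $c_1$.

**(A2)** For each $\gamma^*\in\Gamma$ there is $\tilde X\in\mathscr L_q$ with $\tilde X(0)=x_0$ and
$$\|\tilde X-X(\cdot;\gamma^*)\|_\infty\vee\|\tilde X'-X'(\cdot;\gamma^*)\|_\infty\le r_q.$$

**(A3)** There are nonrandom $n\times(p+1)$ matrices $\mathscr M^L$ and $\mathscr M^U$ such that, for all $u,v\in\Gamma$, the difference $\Delta=\hat X(\mathbf t;u)-\hat X(\mathbf t;v)$ satisfies
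$$\|\mathscr M^L(u-v)\|\le\|\Delta\|\le\|\mathscr M^U(u-v)\|,\qquad \|\Delta\|_1\le\sum_k\|\mathscr M^U_{\cdot k}\|_1|u_k-v_k|. \tag{5}$$
Moreover, $\|X(\cdot;X_0[0],\theta_0)-X(\cdot;\gamma_0^*)\|_\infty\le c_3\omega_p$.

**(A4)** There is $\kappa>0$ such that $\|\mathscr M^Lv\|\ge\kappa\sqrt n\,\|v_I\|$ for every index set $I$ with $|I|\le s$ and every $v\in\mathbb R^{p+1}$ with $\|v_{I^c}\|_1\le3\|v_I\|_1$.

All of (5) holds, in particular, if $|\mathscr M^L(u-v)|\le|\Delta|\le|\mathscr M^U(u-v)|$ at each observation time. Assumption (A4) is the condition RE$(s,3)$ of Bickel et al. (2009). When $S_p\ge1$, the proof needs it only for $I=\{1\}\cup J$.

Following Li, Zhu and Wang, define

$$K_1=\frac1{\sqrt n}\Big(\tfrac14\|\mathscr M^U_{\cdot1}\|\vee\max_{k\ge2}\|\mathscr M^U_{\cdot k}\|\Big),\qquad K_2=\frac1n\max_k\|\mathscr M^U_{\cdot k}\|_1.$$

### 3.2 Main results

The first lemma bounds the numerical error of the inner step. It is Lemma 1 of the original article, which builds on Qi and Zhao (2010). We prove it with an explicit constant.

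**Lemma 1** *Under (A1) and (A2), $\|\hat X(\cdot;\gamma^*)-X(\cdot;\gamma^*)\|_\infty\le c_2r_q$ for all $\gamma^*\in\Gamma$, where $c_2=(1+c_1)e^{c_1}$.*

The second lemma controls the noise.

**Lemma 2** *Let $U$ be an $n\times(p+1)$ matrix with $\|U_{\cdot1}\|\le4$ and $\|U_{\cdot k}\|\le1$ for $k\ge2$. Let $D\subset\mathbb R^{p+1}$ be nonempty, and let $\mu:D\to\mathbb R^n$ satisfy $\|\mu(u)-\mu(v)\|\le\|U(u-v)\|$ for all $u,v\in D$. If $Z$ is standard normal in $\mathbb R^n$ and $\nu\ge\sqrt{2\log(p+1)}$, then*

$$\mathrm E\sup_{u\in D}\exp\Big\{Z^T\mu(u)-\tfrac12\|\mu(u)\|^2-\nu\|u\|_1\Big\}\le64.$$

With $\omega_{p,q}=c_2r_q+c_3\omega_p$, the error bounds are as follows.

**Theorem 1** *In the setting of (2) and Section 2, assume (A1)–(A4). Let $a>2\sqrt2$ and*

$$r_0=a\sigma_\varepsilon K_1\sqrt{\frac{\log(p+1)}n},\qquad \frac\lambda{2p}=r=r_0+2K_2\omega_{p,q}.$$

*Then, with probability at least $1-64(p+1)^{-3a^2/4}$, and hence at least $1-(p+1)^{1-a^2/8}$, we have for all $t\in[0,1]$*

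$$|\hat X_0[0]-X_0[0]|\le\frac{15\,r\sqrt s}{4\kappa^2},\qquad|\hat\xi_0(t)-\theta_0(t)|\le\frac{15\,\alpha_p(t)\,rs}{\kappa^2}+\omega_p. \tag{6}$$

*If also $60K_2\omega_{p,q}\le r_0$, then on the same event*

$$|\hat X_0[0]-X_0[0]|\le\frac{4r_0\sqrt s}{\kappa^2},\qquad|\hat\xi_0(t)-\theta_0(t)|\le\frac{16\,\alpha_p(t)\,r_0s}{\kappa^2}, \tag{7}$$

*the second bound holding at every $t$ with $\omega_p\le\alpha_p(t)r_0s/(2\kappa^2)$.*

Replacing 15 by 16 in (6) and expanding $r$ gives exactly the first pair of bounds in Theorem 1 of Li, Zhu and Wang.

The bounds (7) are their second pair. They state that pair for $\omega_p=o[\{\log(p+1)/n\}^{1/2}]$, treating the sum of noise and approximation error as approximately centered normal. Our two conditions replace this approximation. Since $K_2\le4K_1$, the first holds once $\omega_{p,q}\le a\sigma_\varepsilon\{\log(p+1)/n\}^{1/2}/240$. Under their rate condition this is eventually true, provided $q$ is large enough that $r_q$ is also negligible. The second is then eventually true if $\alpha_p(t)K_1s/\kappa^2$ stays away from zero. Some condition on $\alpha_p(t)$ is necessary, because at a point with $\psi(t)=0$ the second bound in (7) would assert that $\theta_0(t)=0$.

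## 4 Two Examples

The examples below are not needed for the proofs. They concern the regression problem (4), and we do not claim that they arise from an ODE. In both, $\gamma_0^*=0$, $\sigma_\varepsilon=1$, there is no approximation error, and $\Delta(\delta)$ denotes the vector of fitted values at $\delta$.

### 4.1 The union bound does not suffice

In a linear model, the union bound gives $\varepsilon^T\Delta(\delta)/n\le Cr_0\|\delta\|_1$ for all $\delta$, with high probability and an absolute constant $C$. This can fail under (A3) and (A4).

Take $p=1$, $\Gamma=[0,1]^2$ and $n=2N$. Let $\Delta_i(\delta)=\ell_i(\delta_1)$ for $i\le N$ and $\Delta_i(\delta)=\delta_2$ for $i>N$, where $\ell_i(0)=0$ and $\ell_i$ is piecewise linear with slopes in $\{1,2\}$. Then (5) and (A4) hold with $\kappa^2=1/2$ and $\mathscr M^U=2\mathscr M^L$, where $\mathscr M^L$ has $N$ rows $(1,0)$ followed by $N$ rows $(0,1)$.

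Assign each of the $2^N$ slope patterns to one of the intervals $[n^{-j-1},n^{-j}]$, $0\le j<2^N$. One pattern has slope 2 exactly where $\varepsilon_i>0$. At the right endpoint of its interval, $\ell_i(\delta_1)/\delta_1$ is within $1/n$ of the assigned slope. Taking $\delta_2=0$ gives

$$\frac{\varepsilon^T\Delta(\delta)}{n\|\delta\|_1}=\frac1n\sum_{i\le N}(\varepsilon_i+\varepsilon_i^+)+o_P(1)\longrightarrow\frac1{2\sqrt{2\pi}}$$

in probability, whereas $r_0\to0$.

### 4.2 Two alternatives to (A3) do not suffice

One might try to require the Euclidean upper bound in (5) only at $v=\gamma_0^*$, or to replace it by entrywise bounds on the partial derivatives. For general regression functions the conclusion then fails, even if both alternatives hold.

Let $H$ be a Hadamard matrix of order $p+1\ge16$. Put $N=\lfloor p/8\rfloor$, $n=p+1+N$, $b=1/10$ and $\Gamma=\{\|\delta\|_1\le1\}$. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) provides at least $2^{p/8}$ vectors in $\{0,1\}^p$ at mutual Hamming distance at least $p/8$. Label $2^N$ of them as $w^z$, $z\in\{-1,1\}^N$, and define

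$$\delta^z=b\,(1,w^z/p),\qquad \Delta(\delta)=\Big(H\delta,\ \delta_1\sum_z z\,\big(1-16\|\delta-\delta^z\|_1/b\big)_+\Big).$$

At most one term of the sum is nonzero at any point. Hence the last $N$ entries are bounded by $|\delta_1|$, and every entry is $(1+16/b)$-Lipschitz for the $\ell_1$ norm. Both alternatives therefore hold with bounded $K_1$, so that $r\to0$ as $p\to\infty$. The block $H$ gives the lower bound in (5), and gives (A4) with $\kappa^2=8/9$.

The noise term from the block $H$ is $o_P(1)$ uniformly on $\Gamma$. If $z$ lists the signs of the last $N$ errors, the criterion (4) at $\delta^z$, minus its value at 0, therefore tends in probability to $b^2-(2b/9)\sqrt{2/\pi}<0$. On the set $|\delta_1|\le4r/\kappa^2$, the same difference is at least $-o_P(1)$, uniformly. Thus the bound on the initial value fails with probability tending to one.

## 5 Summary

Under (A1)–(A4) as formulated here, we have proved the finite-sample bounds of Li, Zhu and Wang, with 15 in place of 16 and with a failure probability at most the sixth power of theirs. The ODE enters only through the approximation error, and the noise only through Lemma 2. Keeping the quadratic term inside the exponential moment allows one inequality to cover the whole parameter set, which removes the need for localization.

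## Supplementary Material

### S.1 Proof of Lemma 1

Write $R(V)=V'-F(V,\xi,\cdot)$. Since $R(X)=0$, (A1) and (A2) give $\|R(\tilde X)\|_\infty\le(1+c_1)r_q$. By the Cauchy–Schwarz inequality and the minimality of $\hat X$ in (3), $\int_0^1|R(\hat X)|\le(1+c_1)r_q$. The curves $\hat X$ and $X$ start at the same value, so

$$|\hat X(t)-X(t)|\le(1+c_1)r_q+c_1\int_0^t|\hat X-X|.$$

Gronwall's inequality completes the proof. ∎

### S.2 Proof of Lemma 2

Let $g$ denote the standard normal density in the relevant dimension. The expectation in the lemma equals

$$W(\mu)=\int\sup_{u\in D}e^{-\nu\|u\|_1}g\{y-\mu(u)\}\,dy.$$

By continuity in $u$ and monotone convergence along a countable dense subset, we may take $D$ finite. We show that $W(\mu)\le W(U)\le64$, where $U$ also denotes the map $u\mapsto Uu$.

*Passing to the linear map.* For $0\le\tau\le\pi/2$ put $z_u=(\mu(u)\cos\tau,\ Uu\sin\tau)\in\mathbb R^{2n}$. By hypothesis, each $\|z_u-z_v\|^2$ is nondecreasing in $\tau$. For $\beta>1$ and $y\in\mathbb R^{2n}$ let

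$$g_u=e^{-\nu\|u\|_1}g(y-z_u),\qquad G=\Big(\sum_ug_u^\beta\Big)^{1/\beta},\qquad \pi_u=(g_u/G)^\beta,\qquad\bar z=\sum_u\pi_uz_u.$$

The gradient $\nabla_y(G\pi_u)=G\pi_u\{(\beta-1)(z_u-\bar z)-(y-z_u)\}$ integrates to zero. Hence, with a dot denoting $d/d\tau$,

$$\begin{aligned}\frac d{d\tau}\int G&=\int G\sum_u\pi_u(y-z_u)^T\dot z_u=(\beta-1)\int G\sum_u\pi_u(z_u-\bar z)^T\dot z_u\\&=\frac{\beta-1}2\int G\sum_{u,v}\pi_u\pi_v(z_u-z_v)^T(\dot z_u-\dot z_v)\ \ge\ 0.\end{aligned}$$

The bound $G\le\sum_ug_u$ justifies these operations and the limit $\beta\to\infty$. In that limit $\int G$ tends to $W(\mu)$ at $\tau=0$ and to $W(U)$ at $\tau=\pi/2$.

*Rounding.* Fix $m\in\mathbb R^n$ and $h>0$. For $y\in\mathbb R^n$, let $x^*$ minimize $Q(x)=\frac12\|y-xm\|^2+\nu|x|$. If $x^*\ne0$, some odd multiple $jh$ has the same sign as $x^*$ and lies within $h$ of it. On that half-line $Q$ is quadratic and stationary at $x^*$, so $Q(jh)\le Q(x^*)+h^2\|m\|^2/2$. Whether or not $x^*=0$, it follows that

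$$\sup_xe^{-\nu|x|}g(y-xm)\le g(y)+e^{h^2\|m\|^2/2}\sum_{j\text{ odd}}e^{-\nu h|j|}g(y-jhm).$$

The right side is a sum of translates of $g$ with total weight $1+e^{h^2\|m\|^2/2}/\sinh(\nu h)$. Neither the shifts nor the weights depend on $y$.

Apply this to the columns of $U$ in turn, bounding the supremum of a sum by the sum of the suprema. Take $h=1/4$ for the first column and $h=\nu$ for the others, and put $\rho=e^{-\nu^2/2}$. Since $\nu>1$ and $\rho\le1/(p+1)$, integration gives

$$W(U)\le\Big(1+\frac{\sqrt e}{\sinh(\nu/4)}\Big)\Big(1+\frac{2\rho}{1-\rho^4}\Big)^p\le(1+4\sqrt e)\Big(1+\frac2p\Big)^p\le8e^2<64.\qquad∎$$

### S.3 Proof of Theorem 1

By Lemma 1 and (A3), $Y=\hat X(\mathbf t;\gamma_0^*)+\varepsilon+\mathbf e$ with $\|\mathbf e\|_\infty\le\omega_{p,q}$.

Since $\Gamma$ has an interior point, (5) gives $\|\mathscr M^L_{\cdot k}\|\le\|\mathscr M^U_{\cdot k}\|\le K_1\sqrt n$ for $k\ge2$. Applying (A4) to one of these coordinate vectors gives $\kappa\le K_1$. Dividing the data, the fitted values and both matrices by $K_1$ divides $\kappa$ by $K_1$, and divides $r$ and the criterion (4) by $K_1^2$. The minimizers and the ratio $r/\kappa^2$ are unchanged, so we may assume $\kappa\le K_1=1$.

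*The basic inequality.* For $\delta\in\Gamma-\gamma_0^*$ put

$$f(\delta)=\frac{\hat X(\mathbf t;\gamma_0^*+\delta)-\hat X(\mathbf t;\gamma_0^*)}{\sqrt n},\qquad\sigma_n=\frac{\sigma_\varepsilon}{\sqrt n},\qquad\nu=\frac a2\sqrt{\log(p+1)},$$

so that $r_0=2\sigma_n\nu$. Apply Lemma 2 with $Z=\varepsilon/\sigma_\varepsilon$, $U=\mathscr M^U/\sqrt n$, $u=\delta/(5\sigma_n)$ and $\mu(u)=f(\delta)/(5\sigma_n)$. By Markov's inequality, the exponent in that lemma is at most $3\nu^2$ for all $u$, outside an event of probability at most

$$64e^{-3\nu^2}=64(p+1)^{-3a^2/4}\le\{(p+1)^{1-a^2/8}\}^6\le(p+1)^{1-a^2/8}.$$

Multiplying the bound on the exponent by $10\sigma_n^2$ gives

$$\frac2{\sqrt n}\varepsilon^Tf(\delta)\le\frac15\|f(\delta)\|^2+r_0\|\delta\|_1+\frac{15}2r_0^2\qquad\text{for all }\delta\in\Gamma-\gamma_0^*. \tag{8}$$

Now let $\delta=\hat\gamma^*-\gamma_0^*$, $f=f(\delta)$ and $I=\{1\}\cup J$. Comparing (4) at $\hat\gamma^*$ and at $\gamma_0^*$ yields

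$$\|f\|^2\le\frac2{\sqrt n}(\varepsilon+\mathbf e)^Tf+2r(\|\delta_J\|_1-\|\delta_{I^c}\|_1).$$

By (5), $2\mathbf e^Tf/\sqrt n\le2K_2\omega_{p,q}\|\delta\|_1=(r-r_0)\|\delta\|_1$. Together with (8) and $r_0\le r$, this gives

$$\frac4{5r}\|f\|^2+\|\delta_{I^c}\|_1\le|\delta_1|+3\|\delta_J\|_1+\frac{15}2r. \tag{9}$$

*The initial value.* If $|\delta_1|\le15r/4$, the first bound in (6) holds because $\kappa\le1$. Otherwise the right side of (9) is at most $3\|\delta_I\|_1$. Then (A4) applies to $\delta$, and with (5) it gives

$$\frac45\kappa^2\|\delta_I\|^2\le\frac45\|f\|^2\le3r\sqrt s\,\|\delta_I\|.$$

Hence $|\delta_1|\le\|\delta_I\|\le15r\sqrt s/(4\kappa^2)$.

*The parameter curve.* If $J$ is empty, (9) and the bound just proved give $\|\hat\gamma-\gamma_0\|_1\le|\delta_1|+15r/2\le15r/\kappa^2$.

Otherwise, form $v$ from $\delta$ by increasing the absolute value of one coordinate in $J$ by $5r/2$. Then $v_{I^c}=\delta_{I^c}$, and the right side of (9) is at most $3\|v_I\|_1$. So (A4) applies to $v$, and

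$$\kappa\|v_I\|\le\|\mathscr M^Lv\|/\sqrt n\le\|f\|+5r/2.$$

Using (9) again and maximizing the resulting quadratic in $\|f\|$, we obtain

$$\|\hat\gamma-\gamma_0\|_1\le\|v\|_1\le4\|v_I\|_1-\frac{4\|f\|^2}{5r}\le\frac{4\sqrt s}\kappa\Big(\|f\|+\frac{5r}2\Big)-\frac{4\|f\|^2}{5r}\le\frac{5rs}{\kappa^2}+\frac{10r\sqrt s}\kappa\le\frac{15rs}{\kappa^2}.$$

In both cases the second bound in (6) follows from

$$|\hat\xi_0(t)-\theta_0(t)|\le|\psi(t)^TA^{-1}(\hat\gamma-\gamma_0)|+\omega_p\le\alpha_p(t)\|\hat\gamma-\gamma_0\|_1+\omega_p.$$

Finally, $60K_2\omega_{p,q}\le r_0$ implies $15r\le31r_0/2$. Substituting this and the condition on $\omega_p$ into (6) proves (7). ∎
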